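\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\oX}{\overline{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}

\begin{document}

\title{Privacy in the Gray-Wyner System: A Greedy Proof of the Finite-Alphabet Rate-Equivocation Region}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An encoder describes $K$ correlated, memoryless, finite-alphabet sources to $K$ decoders over one common link and $K$ private links. Each decoder must recover its own source and should learn little about the others. A short and complete proof is given of the rate-equivocation region found by Tandon, Sankar and Poor, with rates understood in the usual asymptotic sense. The code is built by greedily removing sets with small projections from the source space, and one averaging step bounds its error. No random codebook, binning or type counting is used. The equality of their two definitions of common information is also proved, where the common rate in the first definition is read as the rate actually carried by the link.
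\end{abstract}

\section{Introduction}

The owner of a database may have to deliver a different part of it to each of several users. A hospital, for instance, may send different attributes of the same patients to different laboratories. When the parts are correlated, a broadcast saves communication, but it can also tell one user about data meant for another. One would like to know exactly how the saving trades against the disclosure.

Tandon, Sankar and Poor \cite{TSP} posed this question on the $K$-user version of the Gray-Wyner network \cite{GW}. They measured privacy by the total equivocation of the decoders and characterized the achievable rates and equivocations. Their scheme combines a random codebook, $K$ random binnings and joint typicality tests. For the error analysis and the converse they refer to \cite{GW}.

The same network underlies the classical notions of common information. Wyner's \cite{Wyner}, extended to $K$ variables in \cite{LXC}, is the least common rate that costs nothing in total rate. That of G\'acs and K\"orner \cite{GK} is the greatest common rate that costs nothing at either decoder \cite{AK}. It was observed in \cite{TSP} that the $K$-user form of the latter is also the greatest common rate compatible with maximal privacy.

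This paper gives a simpler proof of the region for finite source alphabets. A single common message can serve any set of source blocks whose $K$ projections are small enough to be indexed on the private links. With $M_0$ common messages available, we remove such sets, each of probability at least $1/M_0$, until none is left. This defines the code. The auxiliary random variable is needed only to set the message sizes and to show that the remainder is improbable. Besides elementary properties of entropy, the whole proof uses the weak law of large numbers, Fano's inequality and the compactness of a convex hull.

Building a code by exhaustion is an idea of Feinstein \cite{Feinstein}. Csisz\'ar and K\"orner \cite{CK} obtain source codes from maximal channel codes, and greedy covering is standard in combinatorics \cite{Lovasz}. The contribution here is to apply exhaustion directly to sets with small projections, which yields all $K+1$ encoders at once. The converse follows the standard argument and is written out in full.

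Section \ref{sec:model} fixes the model. Section \ref{sec:main} states the region and derives the result on common information. Section \ref{sec:compare} compares the proof with earlier ones and gives two examples, and Section \ref{sec:end} concludes. The region is proved in the appendix.

\section{System Model}\label{sec:model}

Let $K\ge2$, and let $\oX=(X_1,\ldots,X_K)$ have distribution $p$ on a finite set $\mathcal X=\mathcal X_1\times\cdots\times\mathcal X_K$. The encoder sees a block $\oX^n=(X_1^n,\ldots,X_K^n)$ of $n$ independent copies $\oX_t=(X_{1,t},\ldots,X_{K,t})$ of $\oX$. Logarithms have base two, and $k$ always ranges over $1,\ldots,K$.

A code consists of messages
\[
J_j=f_j(\oX^n)\in\{1,\ldots,M_j\},\qquad j=0,1,\ldots,K,
\]
and decoding functions $g_1,\ldots,g_K$. Decoder $k$ receives $(J_0,J_k)$. Its error probability and equivocation are
\begin{align*}
P_{e,k}&=\Pr\big(g_k(J_0,J_k)\ne X_k^n\big),\\
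E_k&=\tfrac1nH(\oX^n\setminus X_k^n\,|\,J_0,J_k).
\end{align*}
A sequence of codes \emph{achieves} $(\{R_k\}_{k=1}^K,R_0,\Delta)$ if
\begin{align}
\limsup\tfrac1n\log M_j&\le R_j,\qquad j=0,\ldots,K,\label{eq:defrate}\\
\lim P_{e,k}&=0,\qquad k=1,\ldots,K,\\
\liminf\textstyle\sum_kE_k&\ge\Delta.
\end{align}
The set of achievable tuples is $\mathcal R$.

\begin{remark}
In \cite{TSP} the rate constraint is printed as $M_j\le2^{nR_j}$. The customary vanishing slack in (\ref{eq:defrate}) is needed for their theorem to hold on the boundary (Example \ref{ex:slack}). Our codes meet the constraint as printed whenever (\ref{eq:R0}) and (\ref{eq:Rk}) below are strict.
\end{remark}

\section{Main Contributions}\label{sec:main}

\subsection{Rate-Equivocation Region}

The first assertion below is Theorem 1 of \cite{TSP}. The other two come out of the same proof, which is given in the appendix.

\begin{theorem}\label{th:region}
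For a memoryless source on a finite alphabet, $(\{R_k\}_{k=1}^K,R_0,\Delta)\in\mathcal R$ if and only if some random variable $W$, jointly distributed with $\oX$, satisfies
\begin{align}
R_0&\ge I(\oX;W),\label{eq:R0}\\
R_k&\ge H(X_k|W),\qquad k=1,\ldots,K,\label{eq:Rk}\\
\Delta&\le\textstyle\sum_kH(\oX|W,X_k).\label{eq:D}
\end{align}
The variable $W$ may be taken to have finitely many values. If the tuple is achieved by codes with $\frac1nH(J_0)\to r$, then $W$ may be chosen with $I(\oX;W)=r$.
\end{theorem}

\begin{remark}
The case $\Delta=0$ shows that (\ref{eq:R0}) and (\ref{eq:Rk}) describe $\mathcal R_{G-W}$, the rate region with no privacy requirement.
\end{remark}

\subsection{Common Information of $K$ Correlated Variables}

Put $\Delta_{\max}=\sum_kH(\oX|X_k)$.

\begin{definition}\label{def:1}
$C_1$ is the largest $R_0$ for which some tuple $(\{R_k\}_{k=1}^K,R_0,\Delta_{\max})$ is achieved by codes with $\frac1nH(J_0)\to R_0$.
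\end{definition}

\begin{definition}\label{def:2}
$C_2$ is the largest $R_0$ for which $(\{H(X_k)-R_0\}_{k=1}^K,R_0)$ lies in $\mathcal R_{G-W}$.
\end{definition}

\begin{remark}
The condition on $H(J_0)$ is not written in \cite{TSP}. Without it $C_1$ would be infinite, since unused capacity can always be added to the common link. The proof in \cite{TSP} takes $R_0=I(\oX;W)$, and the condition is the operational form of that convention.
\end{remark}

The next result is Theorem 2 of \cite{TSP}. The upper bounds in its proof follow the calculation given there.

\begin{theorem}\label{th:ci}
For a memoryless source on a finite alphabet, with $C_1$ and $C_2$ as defined above,
\begin{equation}\label{eq:C}
C_1=C_2=\max_{W-X_k-\oX\setminus X_k,\ k=1,\ldots,K}I(\oX;W).
\end{equation}
\end{theorem}

\begin{IEEEproof}
The $k$th Markov chain holds exactly when the nonnegative quantity $d_k=I(\oX;W|X_k)$ vanishes, and
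\begin{align}
d_k&=H(\oX|X_k)-H(\oX|W,X_k)\label{eq:d1}\\
&=I(\oX;W)+H(X_k|W)-H(X_k).\label{eq:d2}
\end{align}
A constant $W$ satisfies all the chains. By (\ref{eq:d2}) and the compactness shown in Section \ref{sec:facts}, the maximum in (\ref{eq:C}) is attained. Call it $C$.

If $R_0$ is admissible in Definition \ref{def:1}, Theorem \ref{th:region} and (\ref{eq:d1}) give a $W$ with $I(\oX;W)=R_0$ and $\sum_kd_k\le0$. If $R_0$ is admissible in Definition \ref{def:2}, Theorem \ref{th:region} and (\ref{eq:d2}) give a $W$ with $d_k\le I(\oX;W)-R_0\le0$ for all $k$. In both cases every $d_k$ is zero and $R_0=I(\oX;W)\le C$.

Conversely, Theorem \ref{th:region} applied to a maximizer shows that $(\{H(X_k)-C\}_{k=1}^K,C,\Delta_{\max})\in\mathcal R$. Hence $C_2=C$. For codes achieving this tuple, Fano's inequality gives
\[
H(X_1)-\tfrac1n\log M_1-o(1)\le\tfrac1nH(J_0)\le\tfrac1n\log M_0 .
\]
Thus $\frac1nH(J_0)\to C$, and $C_1=C$.
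\end{IEEEproof}

\section{Comparison and Examples}\label{sec:compare}

Earlier proofs differ from ours in how they obtain a reliable code at the rates (\ref{eq:R0}) and (\ref{eq:Rk}). We compare three routes.

The first uses typical sequences. The proof in \cite{TSP} needs a covering estimate for the codebook and a collision estimate for the bins. Binning can be avoided by indexing conditionally typical sets, as in the concise two-user proof in \cite[Theorem 2]{PS}. That proof still needs a lower bound on the probability of a jointly typical match, an estimate for repeated trials and an average over codebooks. The proof in \cite{Watanabe} rests on a type-covering lemma, itself proved by random selection.

The second keeps the random codebook and replaces typicality by thresholds on information densities \cite{Verdu}. Our thresholds (\ref{eq:good}), and the change of measure that they permit, come from this tradition. On that route one draws $M_0$ codewords and writes the probability that all of them miss a given block as an $M_0$th power. One then changes measure, linearizes the power by an inequality such as $(1-ab)^{M_0}\le1-a+e^{-bM_0}$ for $a,b\in[0,1]$ \cite[Ch.~10]{CT}, and selects a good codebook. Of these steps, our proof retains only the change of measure.

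The third uses the Poisson functional representation \cite{LEG,Li}. It gives one-shot bounds and covers lossy reconstruction. It requires an analysis of the index selected from a marked Poisson process, followed by derandomization.

In the present proof, the one fact used to bound the error is the stopping rule of the construction, which holds by definition. The first example shows the construction at work.

\begin{example}
As in the second example of \cite{TSP}, let $X_k=(Y_0,Y_k)$ with $Y_0,\ldots,Y_K$ independent. Take $Y_j$ uniform on $m_j$ values and $M_j=m_j^n$. Consider a set of blocks whose $k$th projection has at most $M_k$ elements, of which $a_{k,y}M_k$ have $Y_0^n=y$. Its probability is at most
\[
\frac1{M_0}\sum_y\prod_ka_{k,y}\le\frac1{M_0}\prod_k\sum_ya_{k,y}\le\frac1{M_0}.
\]
Equality throughout holds exactly for the sets $\{Y_0^n=y\}$. The construction therefore removes these sets and no others. It sends $Y_0^n$ on the common link and makes no errors.
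\end{example}

The second example explains the slack in (\ref{eq:defrate}).

\begin{example}\label{ex:slack}
Let $X_1\sim\mathrm{Ber}(1/3)$. A constant $W$ allows $R_0=0$ and $R_1=H(X_1)$. Without slack, decoder 1 has at most $2^{nH(X_1)}<2^n$ outputs, so $P_{e,1}\ge3^{-n}$. Moreover,
\[
1-P_{e,1}\le\Pr\big(-\log p(X_1^n)\le nH(X_1)+n^{1/4}\big)+2^{-n^{1/4}},
\]
and the right side tends to $1/2$ by the central limit theorem. Hence $P_{e,1}$ is bounded away from zero over all such codes.
\end{example}

\section{Concluding Remarks}\label{sec:end}

For finite-alphabet memoryless sources, every point of the rate-equivocation region is achieved by a greedy code that depends only on the source distribution, the block length and the message sizes. The choices made along the way are arbitrary. Privacy needs no separate design, because the equivocation of a reliable decoder is asymptotically determined by the entropy of the messages that it receives.

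\section{Appendix: Proof of Theorem \ref{th:region}}

\subsection{Two Standard Facts}\label{sec:facts}

\emph{Equivocation:} Consider any sequence of codes with $P_{e,k}\to0$. With $h$ the binary entropy function, Fano's inequality gives
\begin{equation}\label{eq:fano}
\tfrac1nH(X_k^n|J_0,J_k)\le h(P_{e,k})+P_{e,k}\log|\mathcal X_k|=o(1).
\end{equation}
By the chain rule, $E_k$ differs from $\frac1nH(\oX^n|J_0,J_k)$ by at most this amount. The messages are functions of $\oX^n$, so
\begin{equation}\label{eq:E}
E_k=H(\oX)-\tfrac1nH(J_0,J_k)+o(1).
\end{equation}
The chain rule also gives, for every $W$,
\begin{equation}\label{eq:EW}
H(\oX|W,X_k)=H(\oX)-I(\oX;W)-H(X_k|W).
\end{equation}

\emph{Compactness:} The bounds (\ref{eq:R0})--(\ref{eq:D}) are affine functions of
\[
s(W)=\big(H(\oX|W),H(X_1|W),\ldots,H(X_K|W)\big).
\]
These vectors form a compact set, and each is attained by a finite-valued $W$. To see this, associate to each distribution $q$ on $\mathcal X$, with marginals $q_k$, the point
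\[
\phi(q)=\big(q,H(q),H(q_1),\ldots,H(q_K)\big).
\]
The range of $\phi$ is compact. So is its convex hull $\Gamma$, as is true of every compact set in Euclidean space \cite[Theorem 17.2]{Rock}. For any $W$, the point $(p,s(W))$ is the mean of $\phi(p(\cdot|W))$ and hence lies in $\Gamma$. Conversely, if $(p,s)$ is a finite convex combination $\sum_w\lambda_w\phi(q^w)$, then the joint distribution $\lambda_wq^w(x)$ defines a $W$ with $s(W)=s$. The set in question is therefore $\{s:(p,s)\in\Gamma\}$.

\subsection{Achievability}

Fix a finite-valued $W$ satisfying (\ref{eq:R0})--(\ref{eq:D}) and $\delta>0$. Put
\begin{gather*}
\gamma=2^{n(I(\oX;W)+\delta)},\qquad M_0=\lceil2^{n\delta}\gamma\rceil,\\
M_k=\lceil2^{n(H(X_k|W)+\delta)}\rceil .
\end{gather*}
Call a set of source blocks $\bx=(\bx_1,\ldots,\bx_K)$ \emph{thin} if, for each $k$, the component $\bx_k\in\mathcal X_k^n$ takes at most $M_k$ values on it.

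\emph{Code construction:} Starting from $\mathcal X^n$, remove disjoint thin sets $A_1,A_2,\ldots$, each of probability at least $1/M_0$, for as long as this is possible. At most $M_0$ sets are removed. Every thin subset of the remainder $U$ has probability less than $1/M_0$.

\emph{Encoding and decoding:} For $\bx\in A_j$, send $j$ on the common link. On private link $k$, send the position of $\bx_k$ in a fixed list of the values that it takes on $A_j$. Decoder $k$ reads $\bx_k$ from that list. For $\bx\in U$, send $1$ on every link. Then $P_{e,k}\le p(U)$.

\emph{Error probability:} Let $(\oX^n,W^n)$ consist of $n$ independent copies of $(\oX,W)$, and write $p$ also for its marginal and conditional distributions. Call a pair $(\bx,\bw)$ with $p(\bw)>0$ \emph{good} if
\begin{equation}\label{eq:good}
p(\bx|\bw)\le\gamma\,p(\bx),\qquad p(\bx_k|\bw)\ge1/M_k\ \text{ for all }k.
\end{equation}
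After taking logarithms, these conditions concern sums of $n$ i.i.d.\ terms with means $I(\oX;W)$ and $-H(X_k|W)$. By the weak law of large numbers, $(\oX^n,W^n)$ is good with probability $1-o(1)$ as $n\to\infty$.

For each $\bw$, the set $U_{\bw}=\{\bx\in U:(\bx,\bw)\text{ is good}\}$ is thin, because at most $M_k$ values of $\bx_k$ can have conditional probability $1/M_k$ or more. Hence $p(U_{\bw})<1/M_0$, and
\begin{align*}
p(U)&\le o(1)+\sum_{\bw}p(\bw)\,p(U_{\bw}|\bw)\\
&\le o(1)+\gamma\sum_{\bw}p(\bw)\,p(U_{\bw})\\
&\le o(1)+\gamma/M_0\longrightarrow0 .
\end{align*}

\emph{Equivocation:} Since $H(J_0,J_k)\le\log(M_0M_k)$, equations (\ref{eq:E}) and (\ref{eq:EW}) give
\[
E_k\ge H(\oX|W,X_k)-3\delta-o(1).
\]
Letting $\delta\to0$, with $n$ large enough for each $\delta$, yields a sequence of codes that achieves the tuple.

\subsection{Converse}

We use the usual auxiliary variable (see, e.g., \cite{PS}). Take a sequence of codes achieving the tuple. For each code, let $T$ be uniform on $\{1,\ldots,n\}$ and independent of the source, and set
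\[
W=(J_0,\oX^{T-1},T).
\]
The letter $\oX_T$ has distribution $p$, so we may take it as $\oX$. The chain rule gives $H(\oX|W)=\frac1nH(\oX^n|J_0)$, that is,
\begin{equation}\label{eq:c0}
I(\oX;W)=\tfrac1nH(J_0).
\end{equation}
Dropping the past of the other sources from the conditioning, and then using (\ref{eq:fano}), we get
\begin{equation}\label{eq:ck}
H(X_k|W)\le\tfrac1nH(X_k^n|J_0)\le\tfrac1nH(J_k|J_0)+o(1).
\end{equation}
Adding (\ref{eq:c0}) and (\ref{eq:ck}), and comparing (\ref{eq:E}) with (\ref{eq:EW}), gives
\[
E_k\le H(\oX|W,X_k)+o(1).
\]
Since $H(J_0)\le\log M_0$ and $H(J_k|J_0)\le\log M_k$, the variables $W$ satisfy (\ref{eq:R0})--(\ref{eq:D}) up to $o(1)$. By compactness, a subsequence of the vectors $s(W)$ converges to $s(W^*)$ for some finite-valued $W^*$, which satisfies (\ref{eq:R0})--(\ref{eq:D}) exactly. If $\frac1nH(J_0)\to r$, then (\ref{eq:c0}) gives $I(\oX;W^*)=r$. \hfill$\blacksquare$

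\end{document}
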